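# The Complexity of Finding the Smallest Single-Layer Recurrent Neural Network for a Finite State Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of finding the smallest single-layer recurrent neural network (SLRNN) of hard-limiting units that implements a given finite state machine, a problem raised by Alquézar and Sanfeliu (1995). Even when the machine is given by its full transition table, deciding whether $N$ units suffice is PSPACE-complete under randomized reductions. This holds both for augmented first-order networks and for second-order networks. The proof shows that a table of polynomial size can dictate the state code of a smallest network and an exponentially long stretch of its dynamics. The underlying phenomenon is state splitting, which we also quantify without complexity assumptions. Some $n$-state machines can be implemented with $O(\log^2 n)$ units, but need $n^{1/2-o(1)}$ units if only polynomially many state vectors may be used. For others, every smallest network uses $2^{\Omega(n^{1/5})}$ state vectors.

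## 1 Introduction

How many neurons a finite state machine requires is one of the oldest questions about recurrent networks. Minsky (1967) implemented any machine with $n$ states and $m$ symbols using $mn$ threshold units. For binary alphabets, with a constant number of steps per symbol, Alon *et al.* (1991) lowered this to $O(n^{3/4})$, and Indyk (1995) and Horne and Hush (1996) reached the optimal order $\sqrt n$. These are worst-case bounds, and a particular machine may need far fewer units.

Goudreau *et al.* (1994) showed that first-order SLRNNs must sometimes *split* states, that is, give several codes to one state. Alquézar and Sanfeliu (1995) explained this through linear relations among the transitions. Once the split states and their codes are chosen, their method obtains the weights from a linear system. They left open how to determine the smallest SLRNN for a given machine. Their method suggests that the problem is in NP: guess the codes and solve for the weights.

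Several hardness results are known when a *network* is the input. Emptiness and simulation problems for threshold networks are PSPACE-complete (Šíma and Wiedermann 1998; Sharma and Srivastava 2020), and minimizing a ReLU language model is undecidable (Chen *et al.* 2018). There the input already describes a huge or infinite state space, which a transition table does not. Closer to our problem, Jiang and Ravikumar (1993) proved that finding a smallest nondeterministic automaton for a deterministic one is PSPACE-complete. For SLRNNs we know of no published proof even of NP-hardness.

This paper proves that the problem is PSPACE-complete under randomized reductions. We hide a long computation among the codes of a single state, and surround that state with a random sample of others (Section 2). Any sufficiently small network must then adopt our code and carry out the hidden computation (Section 3). For first-order networks, the code is forced by the same additive structure that makes splitting necessary. Finally, we show that polynomial splitting can miss the minimum size by an almost exponential amount (Section 4).

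## 2 The Minimum-Size Problem for Single-Layer Recurrent Neural Networks

### 2.1 Basic definitions and background

Our machines are deterministic finite automata (DFAs), given by complete transition tables. We write $[P]$ for the truth value, 0 or 1, of a statement $P$. An SLRNN with $N$ units has a state vector $y\in\{0,1\}^N$, whose initial value may be chosen freely. On reading a symbol $a$ it computes

$$y'_k=[\,W^a_k\cdot y+b^a_k\ge 0\,]\qquad\text{for }1\le k\le N, \tag{1}$$

with real weights and biases. We consider the two architectures studied by Alquézar and Sanfeliu (1995).

- In an (augmented) **first-order** SLRNN, $W_k^a$ does not depend on $a$. A string is accepted if an additional, non-recurrent threshold unit fires on the final state vector.
- In a **second-order** SLRNN, $W_k^a$ may depend on $a$. A string is accepted if a designated recurrent unit, the *output unit*, has final value 1.

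Equation (1) covers every encoding of the input symbols. Nothing is assumed about the encoding of states.

**Theorem 1.** *For either architecture, consider the following problem: given a DFA and an integer $N$, is the language of the DFA accepted by an SLRNN with at most $N$ recurrent units? This problem is in PSPACE, and every language in PSPACE has a randomized polynomial-time many-one reduction to it. The reduction never errs on yes-instances, and errs on no-instances with probability at most $1/3$.*

**Corollary 1.** The problem is not in BPP unless PSPACE = BPP. It is not in NP unless PSPACE = AM, in which case the polynomial hierarchy collapses.

We use three standard facts. The *density* of a subset of a cube is the fraction of the cube that it occupies.

(f1) There are at most $2^{N^2}$ threshold functions of $N\ge2$ Boolean variables, and each has integer weights of $O(N\log N)$ bits (Muroga 1971).

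(f2) Halfspaces cut at most $(P+1)^{N+1}$ different subsets from $P$ points of $\mathbb R^N$ (Cover 1965).

(f3) A subset of $\{0,1\}^N$ of density $1-\eta$ has a connected component, along the edges of the cube, of density at least $1-(N+1)\eta$. Indeed, join two random points by correcting the coordinates in order. Each of the $N+1$ points on this path is uniformly distributed.

*Proof of membership in PSPACE.* If $N>mn$, the constructions of Minsky and of Goudreau *et al.* give the answer yes. Otherwise guess the network, with weights of polynomial length by (f1). For this purpose, a first-order unit is a threshold function of the state and the one-hot input. A string on which the network and the DFA disagree can be guessed symbol by symbol in polynomial space. Savitch's theorem (1970) completes the proof. □

If the number of reachable state vectors is also bounded, by a number given in unary, then the problem is in NP, since these vectors can be listed. Any difficulty beyond NP is therefore due to splitting.

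### 2.2 Construction of the core map

A *Boolean network* has nodes $w_1,\dots,w_\nu$, initially 0, which are updated simultaneously by $w'_j=\gamma_j(w)$. Each $\gamma_j$ is a literal, or the AND or OR of two literals. We require $\gamma_1$ to be the OR of $w_1$ and a literal of another node. The network is *safe* if $w_1$ never becomes 1.

Deciding safety is PSPACE-hard. Take a layered circuit for the successor map of a polynomial-space machine, make each gate a node, and feed the last layer back into the first. Initialize the last layer with the starting configuration, and the other layers with their values on that configuration. The last layer then runs through the computation, with repetitions. Complement the nodes that start at 1, and add a node $w_1$ that records rejection.

Fix a Boolean network. By adding idle nodes, we may assume that $\nu$ exceeds any required constant. Add a reset node $s$ and a shift register $z=(z_1,\dots,z_\nu)$, with updates

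$$w'_j=\gamma_j(w)\wedge\neg s,\qquad s'=z_1\vee w_1,\qquad z'_j=z_{j+1}\ (j<\nu),\qquad z'_\nu=0. \tag{2}$$

Write $d=(w,s,z)$ and abbreviate (2) as $d'=G(d)$. Each $G_i$ has the form $[g_i(d)\ge\theta_i]$, where $g_i$ is an integer linear form in at most three nodes and $|g_i|,|\theta_i|$ are bounded by a constant. No $G_i$ is identically 1.

Give each node $d_i$ a *partner* $p_i$, and let $q=(q_1,\dots,q_\nu)$ be the partners of $z$. We call $d$ and $p$ the *data* coordinates. Put $\lambda=\lceil\log_2(5\nu)\rceil$ and $\ell=4\lambda$, and add the following *control* coordinates:

- a flag $f$;
- an address $u\in\{0,1\}^{2\lambda}$;
- two *rulers* $r,\tilde r\in\{0,1\}^{\ell}$.

There are $\kappa=10\lambda+1$ control coordinates, so $2^\kappa$ is polynomial in $\nu$. The total number of coordinates is $N=4\nu+2+\kappa\le 2^\lambda$.

Assign distinct sets $\alpha_i\subset\{1,\dots,2\lambda\}$ to the nodes, each containing exactly one element of every pair $\{2j-1,2j\}$. Node $i$ is *enabled*, written $E_i=1$, if $u_j=0$ for all $j\in\alpha_i$. The *core map* $F$ on $\{0,1\}^N$ sets the control to zero and computes

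$$d'_i=p_i\vee(E_i\wedge G_i(d)),\qquad p'_i=d_i\wedge\neg E_i. \tag{3}$$

When the control and $p$ are zero, $F$ runs $G$. A disabled node simply exchanges values with its partner. Call a point *plain* if at most two nodes are enabled. On plain points $F$ is at most $2^{\kappa+4}$-to-one.

Let $\sigma$ exchange $d$ with $p$ and fix the control. For a sufficiently large integer constant $B$, define

$$\Lambda_k(x)=\begin{cases}B\big((\lambda+1)p_i-\sum_{j\in\alpha_i}u_j\big)+g_i(d)&\text{if coordinate }k\text{ is }d_i,\\ (\lambda+1)d_i+\sum_{j\in\alpha_i}u_j&\text{if coordinate }k\text{ is }p_i,\\ x_k&\text{if }k\text{ is a control coordinate.}\end{cases} \tag{4}$$

Both $F(x)_k$ and $(\sigma x)_k$ have the form $[\Lambda_k(x)\ge\theta]$, for suitable thresholds. For a data coordinate $k$, let $\Lambda_k^0$ be the largest value of $\Lambda_k$ at which $F(x)_k=0$. This value is attained only when the corresponding node is enabled.

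Finally, let $J$ be the set of points that vanish outside $w$, and let $x^*$ be the point whose only 1 is $s$.

**Lemma 1.** *Orbits under $F$ have the following properties.*

(i) *If $q\ne0$, the orbit first enters $J$ within $\nu+4$ steps, and it does so at the point $0$.*

(ii) *If the control is zero and $q_{\nu-1}=q_\nu=1$, the orbit visits $x^*$ just before it first enters $J$.*

(iii) *If the Boolean network is safe, the orbit of $0$ stays in $J$. Otherwise it visits $x^*$.*

*Proof.* (i) At time 1 the control is zero and $z\ne0$. At time 2 we have $p=0$ and $(s,z)\ne0$, and from then on $d$ follows (2). The register $z$ is empty by time $\nu+2$. After that, $s$ cannot be 1 three times in a row, because it clears $w_1$. Let $t\le\nu+4$ be the first time after 2 with $(s,z)=0$. At time $t-1$ we must have $z=0$ and $s=1$, so $w=0$ at time $t$.

(ii) At time 1 we have $p=0$ and $z_{\nu-1}=z_\nu=1$. Hence $s=1$ at times $\nu$ and $\nu+1$, and $z$ first empties at time $\nu+1$. The point at that time is $x^*$, and the next is $0$.

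(iii) Starting from $0$, the orbit follows the Boolean network until $w_1=1$. One step later $w_1=s=1$, and the next point is $x^*$. □

### 2.3 From a network to a transition table

We shall embed $F$ in an SLRNN $\mathcal C$ over an alphabet $\Sigma_0$ with a distinguished symbol $c$. Write $C_a$ for its transition maps. In the first-order case its units are the $N$ coordinates. In the second-order case it also has the output unit, which $c$ sets to 0, and we identify $\{0,1\}^N$ with the vectors whose output unit is 0. Let $N'\in\{N,N+1\}$ be the number of units. The first requirement is:

(c1) $C_c(x)=F(x)$ whenever $f=0$. No vector in $J$ is accepting, and $C_a$ is constant on $J$ for every $a\ne c$.

We can then merge $J$ into one rejecting state $\bot$, give it a loop on $c$, and keep all other transitions. Call the resulting exponentially large machine $\mathcal M$. Two states, possibly of different machines, are *equivalent* if they accept the same strings over $\Sigma_0$.

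For a ruler $r$, let $\mathrm{odd}(r)=1$ if $r\ne0$ and the largest $j$ with $r_j=1$ is odd. Otherwise let $\mathrm{odd}(r)=0$.

We call $\mathcal C$ a *carrier* if it can be constructed in polynomial time, satisfies (c1), and meets the next three conditions. Here $V\subseteq\{0,1\}^N\setminus J$ is some set of density $1-2^{-\Omega(N)}$ that is decidable in polynomial time.

(c2) The states in $V$ are pairwise inequivalent in $\mathcal M$, and $x^*$ is not equivalent to $\bot$.

(c3) From each state in $V\cup\{\bot\}$, only polynomially many states of $\mathcal M$ are reachable. Apart from the loop on $c$, every transition from these states to $\bot$ comes from a transition of $\mathcal C$ to the vector $0$.

(c4) Each coordinate $k$ is assigned a ruler $r^{(k)}\in\{r,\tilde r\}$. Let $S_k$ be the set of coordinates occurring in $\Lambda_k$, excluding $f$ and those of $r^{(k)}$. There are a symbol $a$, equal to $c$ in the second-order case, and an assignment $\pi$ to $S_k$ with the following property. On the plain points that have $f=1$ and agree with $\pi$, the map $C_a$ is at most $2^{\kappa+4}$-to-one and $C_a(x)_k=\mathrm{odd}(r^{(k)})$.

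Given a carrier, put

$$\varepsilon=N^{-5}4^{-\kappa},\qquad D=(|\Sigma_0|N'+1)N'^2.$$

Draw $\lceil(D+N)/\varepsilon\rceil$ independent uniform points of $\{0,1\}^N$, and keep those in $V$. Let $\mathcal A$ be the part of $\mathcal M$ reachable from these points and from the start state $\bot$. For each point kept, add a *load* symbol that sends every state to that point. By (c3), the DFA $\mathcal A$ can be built in polynomial time. The reduction outputs $(\mathcal A,N')$.

A *rival* is a network of the architecture under study that has $N'$ units and accepts the language of $\mathcal A$. Smaller networks can be padded with constant units. Write $R_a$ for the transition maps of a rival.

Part (ii) of the next lemma uses the Occam argument of Blumer *et al.* (1987).

**Lemma 2.** (i) *If the Boolean network is safe, a rival exists.*

(ii) *With probability at least $1-2^{-N}$, the following holds for every rival. There are a set $U\subseteq V$ of density at least $1-4\varepsilon$ and a permutation $\Phi$ of $\{0,1\}^N$ such that, for each $x\in U$, $\Phi(x)$ is the only vector of the rival equivalent to $x$.*

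*Proof.* (i) Start $\mathcal C$ at $0$ and implement the load symbols by large biases. By (c1), (c3) and Lemma 1(iii), one of two things holds after every string. Either the vector of $\mathcal C$ is outside $J$ and equals the state of $\mathcal A$, or it lies on the orbit of $0$ and $\mathcal A$ is in $\bot$. In both cases the outputs agree.

(ii) By (f1), there are at most $2^D$ choices of transition maps for $\Sigma_0$ together with an output function. Call a choice *bad* if the states of $V$ with no equivalent vector have density greater than $\varepsilon$. With probability at least $1-2^De^{-(D+N)}$, the sample contains such a state for every bad choice. A rival has a vector equivalent to each sampled state, namely the one reached by the load symbol. So no rival is bad.

Thus at least $(1-2\varepsilon)2^N$ states of $V$ have equivalent vectors. These vectors lie in $\{0,1\}^N$, since in the second-order case they are rejecting. By (c2), no vector serves two states. Hence at most $2\varepsilon2^N$ states have more than one. Let $U$ consist of the states with exactly one, and extend the resulting injection to a permutation. □

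From now on we assume that the event in (ii) holds. Uniqueness gives

$$R_a(\Phi(x))=\Phi(C_a(x))\qquad\text{whenever }x\in U\text{ and }C_a(x)\in U. \tag{5}$$

### 2.4 Forcing the hidden computation

Call a rival *aligned* if $\Phi$ is the identity on a set $U_1\subseteq U$ of density at least $1-N^4\varepsilon$. Equation (5) says nothing about $J$, where the hidden computation takes place. Nevertheless, threshold units have no freedom there.

**Lemma 3.** *In an aligned rival, $R_c(x)_k=F(x)_k$ for every point $x$ with zero control and each of the $N$ coordinates $k$.*

*Proof.* See Appendix 1.

**Lemma 4.** *If an aligned rival exists, the Boolean network is safe.*

*Proof.* The points described in Lemma 1(ii) have density $2^{-\kappa-2}>N^4\varepsilon$, so one of them, $x$, lies in $U_1$. Start both the rival and $\mathcal M$ at $x$, and feed them $ccc\cdots$. Their states are equivalent at all times. In the second-order case, this keeps the output unit of the rival at 0.

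By Lemma 3, the rival follows the orbit of $x$ under $F$. Both machines reach $x^*$ together, after which $\mathcal M$ stays in $\bot$. If the Boolean network is unsafe, the rival returns to $x^*$ by Lemma 1(iii). That vector of the rival is then equivalent to both states $x^*$ and $\bot$ of $\mathcal M$, contrary to (c2). □

Permuting and complementing the $N$ units of a rival, with the corresponding changes of weights, preserves its architecture and its language. It remains to construct carriers whose rivals can always be aligned in this way.

## 3 Rigidity of the State Code in SLRNNs

### 3.1 First-order SLRNNs

Let $r^{(k)}=\tilde r$ if $k$ belongs to $r$, and $r^{(k)}=r$ otherwise. Put $\rho(r)=-\sum_j(-2)^jr_j$, so that $\mathrm{odd}(r)=[\rho(r)\ge1]$. Writing $|q|$ for the number of ones in $q$, put $\omega_k=2|q|+w_j$ if coordinate $k$ is $z_j$, and $\omega_k=0$ otherwise.

Choose an integer $K$, polynomial in $N$, more than ten times as large as all $|\Lambda_k|$, $|\rho|$ and $\omega_k$. The recurrent weights of unit $k$ are the coefficients of

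$$L_k(x)=-K^3f+K^2\Lambda_k(x)+K\rho(r^{(k)})+\omega_k(x). \tag{6}$$

This form orders points lexicographically by $(-f,\Lambda_k,\rho,\omega_k)$. Through its bias, a symbol can make unit $k$ fire on any upper set of that order. The alphabet has three kinds of symbols.

1. The symbol $c$ gives $F(x)$ if $f=0$, and gives $0$ if $f=1$.
2. For each $k$ there are three *test* symbols $(k,0)$, $(k,1)$ and $(k,*)$. They set unit $k$ to $0$, to $1$ and to $[L_k(x)\ge L_k(e_f)+K]$, respectively, where $e_f$ is the point whose only 1 is the flag. They set the flag to 0, unless it is unit $k$. Every other unit $j$ becomes $(\sigma x)_j$ if $f=1$, and 1 if $f=0$.
3. There is a *read* symbol for each $k$ and each integer $\theta\in[-2K^3,2K^3]$ such that $[L_k\ge\theta]$ is constant on $J$. It sets unit $k$ to $[L_k(x)\ge\theta]$ and all other units to 1.

The read symbols can be listed in polynomial time, because on $J$ each $L_k$ depends on a bounded number of coordinates. Only the all-ones vector is accepting. Let $V=\{x:|q|\ge2,\ |z|\ge2\}$.

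**Theorem 2.** *This first-order network is a carrier, and every rival can be aligned by permuting and complementing its units.*

*Proof.* Condition (c1) holds by construction.

For (c2), the set $\{f=0\}$ is an upper set containing $J$, so a read symbol reveals the flag. Let $i\ne f$ be a coordinate outside $w$. The sets $\{f=0\text{ and }x_i=1\}$ and $\{f=0\text{ or }x_i=1\}$ are upper sets for $L_{\sigma(i)}$. The first misses $J$ and the second contains it, so read symbols also reveal $x_i$. In particular, they distinguish $x^*$ from $\bot$.

Now suppose that two points of $V$ differ only within $w$, say at $w_j$. Let $k$ be the coordinate $z_j$. The values of $L_k$ at these points are consecutive integers. Since $q\ne0$, neither is one of the two consecutive values that $L_k$ takes on $J$. A read symbol therefore separates the points.

For (c3), let $Y\subset V$ consist of the $O(N^2)$ points within Hamming distance 2 of the all-ones vector. From $\bot$, or from a point with $f=0$, every symbol other than $c$ leads into $Y$. From a point $x\in V$ with $f=1$, the symbol $c$ leads to $0$ and the read symbols lead into $Y$. The test symbols lead from such an $x$ either to $\sigma x\in V$ or to one of $O(N)$ points with $f=0$ and $q\ne0$. Lemma 1(i) now gives (c3).

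For (c4), take $a=(k,*)$ and $\pi=0$. On $\{f=1\}$ the map $C_a$ is at most two-to-one. On the points specified in (c4), $L_k(x)-L_k(e_f)=K\rho+\omega_k$ with $0\le\omega_k<K$. Hence unit $k$ computes $\mathrm{odd}(r^{(k)})$.

Now consider a rival. Write points as $(f,v)$ with $v\in\{0,1\}^{N-1}$, and let $v^{i\leftarrow\beta}$ be $v$ with coordinate $i$ set to $\beta$. From $(1,\sigma v)$, the test $(i,\beta)$ with $i\ne f$ leads to $(0,v^{i\leftarrow\beta})$. The tests $(f,0)$ and $(f,1)$ lead to $(0,v)$ and $(1,v)$. Call $v$ *good* if $(1,\sigma v)$ and all these successors lie in $U$. All but a fraction $O(N\varepsilon)$ of the $v$ are good.

Fix a unit $k$ of the rival, and put $\varphi(v)=\Phi(0,v)_k$ and $\psi(v)=\Phi(1,v)_k$. For good $v$, equation (5) shows that each of $\varphi(v^{i\leftarrow\beta})$, $\varphi(v)$ and $\psi(v)$ equals

$$[\,W_k\cdot\Phi(1,\sigma v)+b_k^a\ge0\,] \tag{7}$$

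for the corresponding test $a$. Only the bias depends on $a$. These values are therefore ordered in the same way for all good $v$.

Among the tests $(i,\beta)$ with $i\ne f$ and $\beta\in\{0,1\}$, let $(i^+,\beta^+)$ have the largest bias and $(i^-,\beta^-)$ the smallest. If $v$ is good and $v_{i^+}=\beta^+$, then $\varphi(v)\ge\varphi(v')$ for every neighbor $v'$ of $v$. Adjacent good points of the facet $\{v_{i^+}=\beta^+\}$ thus have the same value.

For the rest of this proof, "almost everywhere" allows exceptions of density $O(N^2\varepsilon)$. By (f3), $\varphi$ equals a constant $\varphi^+$ almost everywhere on that facet. Likewise, it equals a constant $\varphi^-$ almost everywhere on $\{v_{i^-}=\beta^-\}$. Since $v=v^{i\leftarrow v_i}$, every good $v$ also satisfies

$$\varphi(v^{i^-\leftarrow\beta^-})\le\varphi(v)\le\varphi(v^{i^+\leftarrow\beta^+}).$$

Hence $\varphi^-\le\varphi\le\varphi^+$ almost everywhere. The means of $\varphi$ and $\psi$ add up to 1, because $\Phi$ is a permutation. There are two cases.

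**a)** $\varphi^-=\varphi^+$. Then $\varphi$ is constant almost everywhere, and $\psi$ is the opposite constant almost everywhere. So $\Phi(x)_k$ is almost everywhere $f$, or almost everywhere $1-f$.

**b)** $\varphi^-\ne\varphi^+$. The two facets must be disjoint, since otherwise they share at least a quarter of the cube. They are therefore opposite, and $\varphi$ agrees almost everywhere with a literal of $v_{i^+}$. Both means are then $1/2+O(N^2\varepsilon)$. By (7), one of $\varphi,\psi$ dominates the other on all good points, so they agree almost everywhere.

In either case $\Phi(x)_k$ agrees almost everywhere with a literal of $x$. Different units use different variables, because two coordinates of a permutation of the cube agree on exactly half of it. After permuting and complementing units, $\Phi$ is the identity outside a set of density $O(N^3\varepsilon)$. □

### 3.2 Second-order SLRNNs

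Put $\tau(x)=f\wedge\mathrm{odd}(r)$. This is a threshold function $[t(x)\ge0]$ for an integer affine form $t$. Choose $K>\max|t|$. The symbol $c$ sets the output unit to 0, every control coordinate to $\tau(x)$, and every data coordinate $k$ to

$$[\,K(\Lambda_k(x)-\Lambda_k^0)+t(x)\ge0\,]. \tag{8}$$

If $\tau(x)=0$, then $C_c(x)=F(x)$. If $\tau(x)=1$, the control becomes all ones, and the data differ from those of $F(x)$ only by some extra ones at enabled nodes and their partners.

Fix a constant $H$ such that every threshold function of three bits is $[h>0]$ for an affine $h$ with $1\le|h|\le H$ on the cube. For each such function of each three coordinates, add a *read* symbol. It sets the $N$ coordinates to 1 and the output unit to

$$[\,h(x)+4H(|q|/\nu-1/2)\ge0\,]. \tag{9}$$

One further read symbol outputs $s$ instead. No unit uses the previous value of the output unit.

Let $V$ be the set where $|q|$ differs from $\nu/2$ by less than $\nu/(4H)$. It has density $1-2^{-\Omega(N)}$ by Hoeffding's inequality. Expression (9) equals $[h(x)>0]$ on $V$ and vanishes on $J$.

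**Theorem 3.** *This second-order network is a carrier, and every rival can be aligned by permuting and complementing its $N$ non-output units.*

*Proof.* Conditions (c1) and (c2) follow from the preceding observations.

For (c3), the read symbols lead to just two vectors, both with $q\ne0$. So it suffices to follow $c$ from a point with $q\ne0$. If $\tau=0$, Lemma 1(i) applies. If $\tau=1$, the next point has $z\ne0$ and control all ones. There $\tau=0$, because $\ell$ is even, and no node is enabled. One more step gives zero control and $q\ne0$, and Lemma 1(i) applies again.

For (c4), take $r^{(k)}=r$. For a data coordinate let $\pi$ attain $\Lambda_k^0$, and for a control coordinate let $\pi$ be arbitrary. Disabled nodes still exchange values with their partners, which gives the bound on preimages.

Now consider a rival. We use the classical summability obstruction for threshold functions (Muroga 1971) to show that distinct $x^1,\dots,x^4\in U$ satisfy

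$$\Phi(x^1)+\Phi(x^2)=\Phi(x^3)+\Phi(x^4)\ \Longrightarrow\ x^1+x^2=x^3+x^4. \tag{10}$$

Suppose the sums on the right differ. Then the segments $x^1x^2$ and $x^3x^4$ are disjoint. Indeed, a common point with a coordinate equal to $1/2$ would be the midpoint of both, and any other common point would round to a shared endpoint.

The affine hull of the four points has dimension at most 3, so projection onto some three coordinates is injective on it. The projected segments are disjoint and can be strictly separated. Some read symbol therefore outputs 1 at $x^1,x^2$ and 0 at $x^3,x^4$. Under that symbol, the net input of the rival's output unit is nonnegative at $\Phi(x^1),\Phi(x^2)$ and negative at $\Phi(x^3),\Phi(x^4)$. This rules out the equality on the left and proves (10).

Let $e_k$ be the $k$-th unit vector. By (10), the difference $\Delta_k=\Phi^{-1}(y+e_k)-\Phi^{-1}(y)$ is the same nonzero vector for all edges $\{y,y+e_k\}$ inside $\Phi(U)$.

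Since $\Phi(U)$ has density greater than $3/4$, it contains a square in any two directions $k,l$. If the supports of $\Delta_k$ and $\Delta_l$ met, some coordinate of $\Phi^{-1}$ would take three values on that square. The $N$ vectors $\Delta_k$ thus have disjoint supports, so they are signed unit vectors in distinct coordinates.

On the large component of $\Phi(U)$ given by (f3), $\Phi^{-1}$ therefore just permutes and complements coordinates. This component has density $1-O(N\varepsilon)$. □

*Proof of hardness in Theorem 1.* Build $(\mathcal A,N')$ from the carrier of Theorem 2 or Theorem 3. If the Boolean network is safe, a rival exists by Lemma 2(i). If it is unsafe, then with probability at least $1-2^{-N}$ any rival could be aligned, so none exists by Lemma 4. □

**Remark 1.** In the first-order case, the output unit of a rival enters only through the count in Lemma 2. Hardness persists if the output may be any feed-forward threshold circuit whose size is bounded by a fixed polynomial in $N$.

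**Remark 2.** The second-order equation of Alquézar and Sanfeliu has no bias, and Theorem 1 holds in that form too. Rivals without biases are already covered. In the carrier, let the read symbols set the $N$ coordinates to 0, and complement the output unit and the language. The output unit then equals 1, and can supply all biases, except at the all-zero vector. Every symbol, loads included, sends that vector to the all-ones vector. We give $\mathcal A$ these same transitions, and the proof is otherwise unchanged.

## 4 State Splitting in the Smallest SLRNNs

Hartmanis and Stearns (1962) observed that an unreduced machine can have a cheaper realization than the reduced one. For SLRNNs, the saving can be almost exponential, and obtaining it can require superpolynomially many codes.

**Theorem 4.** *For all integers $L\ge2$ and $M\ge1$ there is a DFA, with at most $ML+2$ states and $M+2$ symbols, such that in either architecture:*

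(i) *a network with $2L+3$ units accepts its language;*

(ii) *every network that accepts its language and has at most $2^{L-1}$ reachable vectors has at least $\sqrt{M/5}\,/L$ units.*

*Proof.* Choose independent uniform words $\xi_1,\dots,\xi_M\in\{0,1\}^L$. Over the alphabet $\{0,1,a_1,\dots,a_M\}$, take the strings that end in some $\xi_ia_i$. A DFA needs one state for each prefix of the words $\xi_i$, to record the longest one that is a suffix of the input, and one accepting state.

For (i), use a shift register with positions $0,\dots,L$, initially empty. Each position has two units, one for each bit value. A binary symbol shifts the register and enters position 0. The symbol $a_i$ shifts the register, leaves position 0 empty, and suppresses by its biases every unit that disagrees with $\xi_i$. A marker unit records whether the last symbol was some $a_i$. Accept when the marker is on and positions $1,\dots,L$ are all occupied, which is a threshold condition. This network is first-order. In the second-order case, replace the marker by an output unit that compares the register with $\xi_i$ on reading $a_i$.

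For (ii), let $N$ be the largest integer with $5N^2L^2<M$. We may assume $N\ge1$, and we pad smaller networks to $N$ units. The *trace* of a network maps each binary word of length at most $L$ to the vector it reaches. Build the trace one length at a time. At each step, (f2) allows at most $2^{L(N+1)}$ behaviors for each unit and each binary symbol. The number of traces is therefore at most

$$2^N\cdot2^{2N(N+1)L^2}\le2^{5N^2L^2}<2^M.$$

Call a word of length $L$ *isolated* if no other binary word of that length reaches the same vector. A correct network isolates every $\xi_i$, since $\xi a_i$ is accepted only for $\xi=\xi_i$ among these words. A network with at most $2^{L-1}$ reachable vectors isolates at most half of the words. Its trace thus isolates all the $\xi_i$ with probability at most $2^{-M}$. By the union bound, some choice of the words defeats every such trace. □

**Corollary 2.** The following hold in either architecture, for infinitely many $n$.

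(i) Some DFAs with at most $n$ states and $n$ symbols can be implemented with $O(\log^2n)$ units, but need $n^{1/2-o(1)}$ units under any fixed polynomial bound on the number of reachable vectors.

(ii) For some DFAs with at most $n$ states and $n$ symbols, every smallest network has $2^{\Omega(n^{1/5})}$ reachable vectors.

*Proof.* Put $n=ML+2$. For (i), take $L=\lceil(\log_2M)^2\rceil$. For (ii), take $M=81L^4$, so that $\sqrt{M/5}\,/L>4L\ge2L+3$. □

## 5 Conclusions

Finding the smallest hard-limiting SLRNN for a machine given by its transition table has been shown to be PSPACE-complete under randomized reductions, for both first-order and second-order networks. Unless PSPACE = AM, there is in general no short certificate of any kind that a given number of units suffices.

The cause is state splitting. It was introduced to overcome a limitation of first-order networks, but in both architectures it is also a resource for saving units. Any method that lists the split states and solves for the weights must, on some machines, either write down a superpolynomial system or miss the minimum by a factor $n^{1/2-o(1)}$.

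Our reduction uses randomness and an alphabet of polynomial size, and it concerns the exact minimum. We leave open whether PSPACE-hardness also holds under deterministic reductions, for a fixed alphabet, or for approximation.

## Appendix 1.

We prove Lemma 3 in three steps. The second adapts the classical proof that functions such as $\mathrm{odd}$ need exponentially growing weights (Myhill and Kautz 1961; Beigel 1994).

**a) Exact agreement on small subcubes.** Let $Z\subseteq\{0,1\}^N$ be a set that $C_a$ maps into $\{0,1\}^N$, at most $2^{\kappa+4}$-to-one. By (5), $R_a(x)=C_a(x)$ whenever $x$ and $C_a(x)$ lie in $U_1$. The points of $Z$ where this equality fails therefore have density at most

$$(1+2^{\kappa+4})N^4\varepsilon<2^{-\kappa-5}$$

in the cube. Hence, given any set of at most $\kappa+5$ free coordinates, the others can be fixed so that $R_a=C_a$ at *every* point of $Z$ in the resulting subcube.

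**b) The ruler outweighs the remaining coordinates.** Fix a coordinate $k$, and let $W$ be the weight vector of unit $k$ of the rival under $c$. Call a coordinate *minor* if it is not $f$ and belongs to neither $S_k$ nor $r^{(k)}$. Write the weight of the $j$-th bit of $r^{(k)}$ as $(-1)^{j+1}\mu_j$. We claim that

$$\mu_\ell>\mu_{\ell-1}>N|W_i|\qquad\text{for every minor coordinate }i. \tag{11}$$

Take $a$ and $\pi$ from (c4). Unit $k$ also has weights $W$ under $a$, either because the rival is first-order or because $a=c$. Apply step a) to the set specified in (c4), leaving free the control, $S_k$ and $i$. These are at most $\kappa+5$ coordinates.

Within the resulting subcube, set $f=1$, assign $\pi$ to $S_k$, and set the address bits outside $S_k\cup\{i\}$ to 1. Fix all remaining coordinates except $r^{(k)}$ and $x_i$. Every point obtained is plain: the zeros of its address either number at most two, or lie in one set $\alpha_j$ together with one further position. So unit $k$ computes $\mathrm{odd}(r^{(k)})$ for both values of $x_i$.

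Let $\beta^-\le\beta^+<0$ be its two net inputs at $r^{(k)}=0$. Then $\beta^+-\beta^-=|W_i|$, and $\mu_1\ge-\beta^-$. For $j\ge2$, consider the ruler value with ones at positions $j,\ j-1,\ j-3,\ j-5,\dots$. It gives

$$\beta^-+\mu_j-(\mu_{j-1}+\mu_{j-3}+\dots+\mu_2)\ge0\qquad\text{for odd }j,$$

$$\beta^+-\mu_j+(\mu_{j-1}+\mu_{j-3}+\dots+\mu_1)<0\qquad\text{for even }j.$$

In both cases

$$\mu_j>|W_i|+\mu_{j-1}+\mu_{j-3}+\cdots,$$

where the sum is restricted to indices at least 2. Thus $|W_i|<\mu_2<\mu_3<\cdots$, and $\mu_j>2\mu_{j-3}$ for $j\ge5$. Since $\ell-1\ge3\lambda+2$ and $2^\lambda\ge N$, this proves (11).

**c) Extension to all points with zero control.** Let $x$ have zero control. Put $j=\ell-1$ if $F(x)_k=0$, and $j=\ell$ if $F(x)_k=1$. Apply step a) to the symbol $c$ and the plain points with $f=0$, leaving free the control and $S_k$. This yields a point $\hat x$ with $R_c(\hat x)=F(\hat x)$ such that:

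- $\hat x$ has $f=0$ and agrees with $x$ on $S_k$;
- its address bits outside $S_k$ are 1, so it is plain;
- its ruler $r^{(k)}$ has a single 1, at position $j$.

Since $F(\cdot)_k$ depends only on $S_k$, we have $R_c(\hat x)_k=F(x)_k$. Moreover,

$$W\cdot x-W\cdot\hat x=(-1)^j\mu_j+\sum_{i\text{ minor}}W_i(x_i-\hat x_i).$$

By (11), the right side has the sign of $(-1)^j$. As $\ell$ is even, passing from $\hat x$ to $x$ lowers the net input when the unit is off and raises it when the unit is on. Therefore $R_c(x)_k=F(x)_k$. □
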